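# Sequencing Without Enumerating the Lattice: An Almost-Linear Approximation Scheme for Monotone Transfer Gain at Fixed Prerequisite Width

Claude

*Autonomous unpublished manuscript*

## Abstract

When mastering one concept makes others easier, how much computation does it take to find a teaching order that collects almost all of the benefit? For $m$ concepts whose prerequisite order has width $w$, the known method is dynamic programming over up to $(m/w+1)^w$ order ideals. We show that for monotone learners, accessed only through an oracle, approximation removes $w$ from the exponent of $m$.

For all $\varepsilon,\gamma\in(0,1)$, a deterministic algorithm running in time $2^{\mathrm{poly}(w,1/\varepsilon,1/\gamma)}m^{1+\gamma}$ finds an order whose expected cost exceeds the optimum by at most $\varepsilon\sum_v\Delta_v$. Here $\Delta_v$ is the range of the expected cost of concept $v$. A time bound of the same form gives a $1-\varepsilon$ fraction of the largest possible saving from transfer. If success probabilities are bounded below by a constant, it also gives a $(1+\varepsilon)$-approximation of total cost.

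Unconditional oracle lower bounds show that approximation, monotonicity, and exponential dependence on $w$ are each necessary. Finally, exact sequencing with nonlinear pairwise transfer is W[2]-hard in $w$ and NP-hard at distance one from acyclicity. Unless P = NP, this answers an open question of Han et al. in the negative.

## 1 Introduction

How much of a curriculum's state space must a planner inspect before it can teach in a nearly optimal order?

Han, Chen, Jiang, Shi and Stevens [1] reduce instructional sequencing, when failed attempts leave the learner unchanged, to a shortest-path problem on the lattice of prerequisite order ideals. Two quantities explain why their course data are easy. If the diagnostic $\sum_v\Delta_v$ is small, all orders cost about the same. If the width $w$ is small, the lattice can be enumerated.

These guarantees leave a large gap. The first permits the entire error $\sum_v\Delta_v$. The second removes all error, but the exponent of its running time grows with each parallel strand of the curriculum. Han et al. report real prerequisite closures of width up to 18, and constructed instances on which greedy sequencing is far from optimal. Their NP-hardness result concerns exact optimization at unbounded width. It leaves open whether lattice enumeration is needed to obtain most of the value of sequencing.

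We prove that it is not needed when the learner is *monotone*, meaning that additional mastery never lowers a success probability. At every fixed width, the error can be reduced to any fixed fraction of the diagnostic in time $m^{1+\gamma}$, for any $\gamma>0$ (Theorem 1). Transfer may be cyclic, nonlinear, and dependent on many concepts at once. The same algorithm estimates the true gap between the best and worst orders to this accuracy (Corollary 1). The diagnostic only bounds that gap from above.

The proof rests on an exchange principle. Suppose two candidate plans advance through the strands at the same rates and pay at the same rates, but pass through different states. Each is then ahead of the other in some strand. By monotonicity, they can be interleaved at almost the price of one, with each plan skipping a strand that the other has covered. Every short stretch of the interleaved plan is therefore an instance with fewer strands. As a result, a lazy search has to solve very few subproblems involving all strands at once.

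To our knowledge, this is the first approximation scheme for the problem whose exponent is independent of the width. We complement it with three oracle lower bounds (Theorem 2). We also resolve the parameterized question that [1] leaves open for nonlinear transfer (Theorem 3). The results are theoretical: the parameter dependence is far too large for direct use, and we report no experiments.

## 2 Related Work

### 2.1 Sequencing with State-Dependent Costs

The model, its deterministic collapse, the diagnostic, and the $O(m(m/w+1)^w)$ algorithm come from [1]. That paper also proves fixed-parameter tractability in the distance to residual acyclicity for uniform affine costs, and leaves the nonlinear monotone case open.

Waniek et al. [2] study a closely related expected-time objective for strategic network diffusion. They give hardness results and an exact algorithm for bounded treewidth and degree. Dynamic programming over ideals is also used to learn Bayesian networks under precedence constraints [3]. Bentert et al. [4] obtain exponential-time approximation schemes for classical vertex-ordering problems.

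### 2.2 Width as a Parameter

Several exact precedence-constrained problems are hard when parameterized by width. Examples are two-machine scheduling [5] and Hamiltonian paths that respect a partial order [6]. Theorem 3 is a result of this kind, and uses the familiar device of encoding a choice by two complementary counts. Theorem 1 shows that, for monotone costs, the obstruction disappears under approximation.

### 2.3 Lazy and Multiscale Search

Our outer loop follows the LazySP framework of Dellin and Srinivasa [7]: find an optimistic shortest path, evaluate one of its edges, and repeat. Haghtalab et al. [8] bound its number of evaluations in a probabilistic model. Our bound holds in the worst case and comes from monotonicity.

We also use the classical fact that a Lipschitz curve is nearly straight at most locations and scales, as in Jones's work [9]. Mao and Rubinstein [10] exploit the curvature of alignment paths to approximate edit distance and longest common subsequence. An almost-linear scheme for edit distance appears in [11]. Those results concern two strings and specific costs. The new ingredients here are the optimistic prices computed from instances with fewer chains, and the exchange argument that limits how many prices need checking.

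## 3 Model and Unit-Range Reduction

We recall the collapsed model of [1], record the consequence of monotonicity that we use, and normalize the costs.

**Definition 1 (Sequencing instance).** Let $G$ be a prerequisite DAG on a set $V$ of $m$ unmastered concepts, given by its transitive reduction. Its width is $w$. An *ideal* is a prerequisite-closed subset of $V$. A concept $v\notin s$ is *available* at an ideal $s$ if $s\cup\{v\}$ is an ideal. Teaching it has expected cost
$$c(v,s)=T_v/p(v,s),$$
where $T_v$ is the attempt cost and $p(v,s)>0$ is the success probability. We write $C(\sigma)$ for the total cost of a prerequisite-valid order $\sigma$, and $C^*$ for the minimum.

By [1, Theorem 1], $C^*$ is also the optimal expected cost over all adaptive policies in the failure-invariant stochastic model.

**Definition 2 (Monotonicity, range and gain).** The instance is *monotone* if $c(v,s')\le c(v,s)$ whenever $s\subseteq s'$ and $v$ is available at both. The extreme costs of $v$ are then
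$$c_v^{\max}=c(v,\operatorname{anc}(v)),\qquad c_v^{\min}=c\bigl(v,V\setminus(\{v\}\cup\operatorname{desc}(v))\bigr).$$
Put $\Delta_v=c_v^{\max}-c_v^{\min}$ and $\Delta_\Sigma=\sum_v\Delta_v$. The *transfer gain* of an order is
$$\Gamma(\sigma)=\sum_v c_v^{\max}-C(\sigma).$$
It is the saving over learning each concept from its prerequisites alone.

Partition $V$ into chains $V_1,\dots,V_w$ [12]. This takes $O(w^3m)$ time [13]. We identify an ideal $s$ with the vector of counts $s_i=|s\cap V_i|$, so union is coordinatewise maximum. For a set $I$ of indices, write $V_I=\bigcup_{i\in I}V_i$. Ideals are passed to the oracle as vectors. Oracle calls, arithmetic operations and comparisons have unit cost.

A *route* from an ideal $a$ to an ideal $b\supseteq a$ is a valid order of $b\setminus a$, taught starting from $a$. Let $\operatorname{OPT}(a,b)$ be the least cost of such a route.

**Lemma 1 (Replay).** *In a monotone instance, let $\pi$ be a route from $a$ to $b$ and let $y\supseteq a$ be an ideal. Deleting the concepts of $y$ from $\pi$ gives a route from $y$ to $y\cup b$ in which no concept costs more than in $\pi$.*

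*Proof.* A concept $v\notin y$ that $\pi$ teaches at $s$ is now taught at $s\cup y$, where it is still available. ∎

Call an instance *unit-range* if it is monotone and all its costs lie in $[0,1]$.

**Proposition 1 (Unit-range reduction).** *A monotone instance with $\Delta_\Sigma>0$ reduces, in $\mathrm{poly}(w)\,m$ time, to a unit-range instance with $w$ chains and $N\le2m$ concepts. An order with additive error at most $\varepsilon N/2$ in the new instance yields one with additive error at most $\varepsilon\Delta_\Sigma$ in the original.*

*Proof sketch.* Subtract $c_v^{\min}$ and split $v$ into a number of copies proportional to $\Delta_v$. See Appendix A.

## 4 Computational Complexity of Near-Optimal Sequencing

**The approximation scheme.** Our main result assumes nothing about the costs beyond monotonicity.

**Theorem 1 (Almost-linear approximation at fixed width).** *There is a deterministic algorithm that, given a monotone instance of width $w$ and $\varepsilon,\gamma\in(0,1)$, returns a valid order $\sigma$ with*
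$$C(\sigma)\le C^*+\varepsilon\Delta_\Sigma .$$
*Its running time, including oracle calls, is $2^{\mathrm{poly}(w,1/\varepsilon,1/\gamma)}\,m^{1+\gamma}$. The statement holds for arbitrary real-valued monotone costs.*

*Proof sketch.* The procedure of Section 5 makes recursive calls that are shorter by a factor of about $M$. It makes $M^{O(w)}$ calls with fewer chains, but only $M\operatorname{polylog}M$ other calls. The number of chains can drop at most $w$ times, so the total overhead is $M^{O(w^2)}$. We take $M$ to be a small power of $m$. See Appendix D.

**Corollary 1 (Gain, cost and the value of sequencing).** *For monotone instances, each of the following can be computed in time $2^{\mathrm{poly}(w,1/\varepsilon,1/\gamma)}m^{1+\gamma}$:*

1. *an order with $\Gamma(\sigma)\ge(1-\varepsilon)\max_{\sigma'}\Gamma(\sigma')$;*
2. *an estimate of $\max_\sigma C(\sigma)-C^*$ with error at most $\varepsilon\Delta_\Sigma$.*

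*If also $c_v^{\max}\le\rho\,c_v^{\min}$ for all $v$, an order with $C(\sigma)\le(1+\varepsilon)C^*$ can be computed in time $2^{\mathrm{poly}(w,\rho,1/\varepsilon,1/\gamma)}m^{1+\gamma}$. This applies when all success probabilities are at least $1/\rho$.*

**What the scheme cannot avoid.** The next bounds need no complexity assumption.

**Theorem 2 (Oracle lower bounds).** *Consider randomized algorithms that achieve error at most $\varepsilon\Delta_\Sigma$ with probability at least $1/2$. The following numbers of oracle calls are necessary on arbitrarily large instances with $T_v=1$ and $p\ge1/2$:*

1. *$\Omega_w(m^{w-2})$ for monotone instances of fixed width $w\ge4$, if $\varepsilon\le1/(2m)$;*
2. *$\Omega_w(m^{w-1})$ for non-monotone instances of fixed width $w\ge4$, for every $\varepsilon<1$;*
3. *$2^{\Omega_\varepsilon(w)}$ for monotone instances with $m=w$, for every fixed $\varepsilon<1$.*

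*Proof sketch.* The three constructions hide a cheap state, a cheap staircase, and a set that makes everything cheap. See Appendix E.

Part 1 covers exact optimization. It also rules out time $f(w)\,\mathrm{poly}(m,1/\varepsilon)$ in the oracle model.

**Exact sequencing near acyclicity.** An explicit pairwise-transfer oracle has the form $p(v,s)=\phi_v(\sum_{u\in s}\omega_{uv})$, with $\omega_{uv}\ge0$ and $\phi_v$ nondecreasing. Its *transfer edges* are the pairs with $\omega_{uv}>0$. To define its *distance to residual acyclicity* [1], first discard the transfer edges that contradict the prerequisite order. The distance is the least number of further transfer edges whose deletion makes the joint prerequisite and transfer graph acyclic. Distance zero is solvable in polynomial time [1, Theorem 2].

**Theorem 3 (Hardness at distance one).** *Exact sequencing with an explicit pairwise-transfer oracle is NP-hard, and W[2]-hard when parameterized by width. This holds even when the distance to residual acyclicity is one, $T_v=1$, $p\ge1/2$, all weights lie in $\{0,1,2\}$, and each $\phi_v$ takes at most two values.*

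*Proof sketch.* Reduce from Dominating Set. One feedback edge forces a checking chain to finish early. The prefixes of the other chains taught before it then encode the chosen vertices. See Appendix F.

## 5 Lazy Search on a Coarse Lattice

We now define a recursive procedure PLAN for unit-range instances. For ideals $a\subseteq b$, the call $\mathrm{PLAN}(a,b)$ runs it on the concepts $b\setminus a$ with costs $c(v,a\cup s)$. This is again a unit-range instance.

**Parameters.** All calls share a tolerance $\lambda\in(0,1/12]$ and the following quantities:

- $\nu=\lambda^2/(10w)$;
- $\zeta=2^{-r}$, the largest power of two that is at most $\nu^2/(100w)$;
- $g=\lceil4/(\lambda\zeta^3)\rceil$;
- an integer $M\ge2/\zeta$.

Consider a call with concept set $U$, size $L=|U|$, and nonempty chains indexed by $[k]=\{1,\dots,k\}$. If $k\le1$ or $L\le M^2$, solve it exactly by dynamic programming. Otherwise set
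$$B=2L/M,\qquad h=\lceil\lambda B/w\rceil .$$

**Grid ideals and hops.** For an ideal $s$, let $\bar s$ be the largest ideal $y$ with $\lfloor y_i/h\rfloor\le\lfloor s_i/h\rfloor$ for all $i$. It exists because these ideals are closed under union. The map $s\mapsto\bar s$ preserves inclusion, and
$$s\subseteq\bar s,\qquad|\bar s\setminus s|\le k(h-1)\le\lambda B.\tag{1}$$
The *grid ideals* are $\varnothing$ and all the ideals $\bar s$. Since $L/h\le wM/(2\lambda)\le M^2/2$, there are at most $M^{2w}$ of them. A *hop* is a pair of grid ideals $a\subsetneq b$ with $|b\setminus a|\le B$.

**Pricing a hop.** For every hop $(a,b)$, store an arbitrary *fallback route* from $a$ to $b$.

For every proper subset $I\subsetneq[k]$, let $a_I$ be the smallest ideal containing $a$ and $b\setminus V_I$. Then $a\subseteq a_I\subseteq b$ and $b\setminus a_I\subseteq V_I$. Compute and store
$$\pi_{a,b,I}=\mathrm{PLAN}(a_I,b).$$
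These *pricing calls* have fewer than $k$ nonempty chains.

The *price* of the hop is a vector $\kappa\in\mathbb R_{\ge0}^k$ that minimizes $\sum_i\kappa_i$ subject to
$$\sum_{i\in I}\kappa_i\ \ge\ \operatorname{cost}(\pi_{a,b,I})\qquad\text{for all }I\subsetneq[k].\tag{2}$$
The price may underestimate the cost of the whole hop. By (2), however, it is enough to finish the hop once any one chain has been covered by other means. All hops are initially *open*.

**The coarse graph.** The nodes are the unions of grid ideals. For a node $y$ and a grid ideal $b\not\subseteq y$, there are two kinds of edges from $y$ to $y\cup b$.

- Each stored route that starts at a subset of $y$ and ends at $b$ gives a *real edge*. Its *charge* on chain $i$ is the cost paid on $V_i$ when the route is replayed from $y$. Its length is its total charge.
- Each open hop $(a,b)$ with $a\subseteq y$ gives a *provisional edge*. Its charges are the entries of the price. Its length is its total charge plus a *toll* of $\lambda B$.

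The *size* of either edge is $|b\setminus y|\le B$. A real edge has length at most its size. Every provisional edge has a parallel real edge, given by the fallback route.

**The profile of a path.** Let $x$ be a shortest path from $\varnothing$ to $U$. We measure time by the number of concepts taught, so an edge from $y$ to $y'$ occupies the interval $[|y|,|y'|]$.

At the time $t=|y|$ of a node $y$, let $X(t)$ be the vector of $y$. Let $K(t)$ be the vector of charges accumulated so far, excluding tolls. Interpolate linearly between nodes. The *profile* is $\Phi=(X,K):[0,L]\to\mathbb R^{2k}$. Let $f$ be its derivative, and let $f_Q$ be the mean of $f$ over an interval $Q$.

The dyadic subintervals of $[0,L]$ at level $j$ have length $W_j=L2^{-j}$. Let $J$ be the largest integer with $W_J\ge B/\zeta$. Then $0\le J\le\log_2M$.

Assign a *reference slope* $\ell(Q)$ to each dyadic interval of level at most $J+r$, from the top down. The root gets its own mean. An interval $Q$ with parent $P$ is a *turn* if $\|f_Q-\ell(P)\|_\infty>\zeta$. A turn gets $\ell(Q)=f_Q$, and any other interval inherits $\ell(P)$.

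An interval $Q$ of level at most $J$ is

- *steady* if none of its descendants in the next $r$ levels is a turn;
- *dense* if provisional edges occupy at least a $\lambda$ fraction of it.

A level-$J$ interval is *regular* if it and all its ancestors are dense, and at most $g$ of these $J+1$ intervals are unsteady.

**The search.** Each round computes a shortest path $x$ from $\varnothing$ to $U$ and takes one of two actions.

1. If $x$ has a regular interval, choose one, together with a provisional edge overlapping it. *Close* the hop $(a,b)$ of that edge: store $\mathrm{PLAN}(a,b)$ and delete the hop's provisional edges. Start another round.
2. Otherwise, replace each provisional edge of $x$ by its parallel fallback edge. Return the concatenation of the replayed routes.

Stored routes are never deleted. Each hop is closed at most once, so the search terminates.

**Proposition 2 (Accuracy).** *Suppose each recursive call made by a call of size $L$ has additive error at most $\beta$ times its own size. Then that call has additive error at most $(\beta+6\lambda)L$.*

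*Proof sketch.* Rounding, tolls and the final replacements each contribute at most $2\lambda L$. See Appendix B.

**Proposition 3 (Few hops are closed).** *Each call closes at most $MA$ hops, where $A=(\log_2M)^{\mathrm{poly}(w,1/\lambda)}$.*

*Proof sketch.* Suppose the paths of two rounds have the same slope on a dense steady interval, and are separated by a small specified fraction of its length. Interleaving them replaces every provisional edge there by a real edge, through (2). This saves the tolls and contradicts the minimality of the later path. Similar paths can therefore separate only at their few unsteady scales. See Appendix C.

## 6 Conclusion

For monotone learners, the size of the ideal lattice governs exact sequencing but does not govern approximate sequencing. At fixed width, almost-linear time suffices to collect all but a fixed fraction of the transfer gain. It also suffices to measure how much order matters, up to $\varepsilon\Delta_\Sigma$. Exact optimization is NP-hard once a single transfer edge breaks acyclicity.

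Two questions remain. Our multiplicative guarantee on total cost needs a bounded ratio $\rho$, and we do not know whether this restriction can be removed. The polynomial in the exponent also has high degree, while Theorem 2 forces only $2^{\Omega(w)}$ at fixed accuracy. A practical planner would need to narrow that gap.

---

# Supplementary Material

The appendices give full proofs of the results sketched above.

## A Proof of Proposition 1: Unit-Range Reduction

Let $u=\Delta_\Sigma/m$. Replace each concept $v$ by a chain of $n_v=\max\{1,\lceil\Delta_v/u\rceil\}$ copies. If $v$ is a prerequisite of $v'$, all copies of $v$ precede all copies of $v'$. There are still $w$ chains, and $N=\sum_vn_v\le2m$.

For an ideal $\hat s$ of copies, let $s$ be the set of concepts whose copies all lie in $\hat s$. This is an ideal. If a copy of $v$ is available at $\hat s$, then $v$ is available at $s$. Give that copy the cost
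$$\frac{c(v,s)-c_v^{\min}}{n_vu}\in[0,1].$$
These costs are monotone, and each takes one call to the original oracle.

Teaching copies consecutively turns an order $\sigma$ into an order of cost $(C(\sigma)-\sum_vc_v^{\min})/u$.

Conversely, take an order of copies with cost $\hat C$. Let $\sigma$ list the concepts in the order of their last copies. The last copy of $v$ sees exactly the concepts that precede $v$ in $\sigma$. By monotonicity, earlier copies of $v$ cost at least as much. Hence $C(\sigma)-\sum_vc_v^{\min}\le u\hat C$.

An error of $\varepsilon N/2$ therefore becomes at most $u\varepsilon N/2\le\varepsilon\Delta_\Sigma$. ∎

## B Proof of Proposition 2: Accuracy

### B.1 Edges of Shortest Paths

**Lemma 2.** *On a shortest path, every edge has length at most its size. If the path uses a provisional edge from $y$ for the hop $(a,b)$, then $a_i\le y_i<b_i$ for all $i\in[k]$.*

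*Proof.* The first claim holds for real edges, and every provisional edge has a parallel real edge.

For the second, $a\subseteq y$ by definition. Suppose $y_i\ge b_i$, and put $I=[k]\setminus\{i\}$. Then $a_I\subseteq y$, so $\pi_{a,b,I}$ gives a parallel real edge. By Lemma 1 and (2), its length is at most $\sum_{j\in I}\kappa_j$. This is strictly less than the length of the provisional edge, a contradiction. ∎

Consequently $f$ is nonnegative, its first $k$ entries sum to one, and its last $k$ entries sum to at most one. In particular, $\|f\|_2^2\le2$.

### B.2 Regularity of Profiles

The *rounded slope* of $Q$ is $\ell(Q)$ with each entry rounded down to a multiple of $\zeta$. Write it as $(\xi,\eta)$, with $\xi,\eta\in\mathbb R^k$. Then $\|\eta\|_1\le1$.

**Lemma 3.** *The profile of a shortest path has the following properties.*

1. *If $Q$ is steady and $t,t'\in Q$, then*
$$\|\Phi(t')-\Phi(t)-(t'-t)(\xi,\eta)\|_\infty\le4\zeta|Q|.\tag{3}$$
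2. *The unsteady intervals, over all levels $0,\dots,J$, have total length at most $4L/\zeta^3$.*
3. *If there is no regular interval, the provisional edges have total size at most $2\lambda L$.*

*Proof.* (1) The descendants of $Q$ lying $r$ levels below it have length $\zeta|Q|$. Their means are within $\zeta$ of $\ell(Q)$. Integrate $f-\ell(Q)$ from $t$ to $t'$. In each coordinate, the fully covered descendants contribute at most $\zeta|Q|$ in total. At most two descendants are partly covered, and each contributes at most $\zeta|Q|$. Rounding the slope adds at most $\zeta|Q|$.

(2) Put $\operatorname{Var}(P)=\int_P\|f-f_P\|_2^2$. Let $P$ be the root or a turn, and let $Q$ range over the maximal turns strictly inside $P$. These are disjoint, and each satisfies $\|f_Q-f_P\|_\infty>\zeta$. Thus
$$\operatorname{Var}(P)\ge\sum_Q\int_Q\|f-f_P\|_2^2\ge\sum_Q\bigl(\operatorname{Var}(Q)+\zeta^2|Q|\bigr).$$
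Apply this repeatedly, starting at the root, whose variance is at most $2L$. It follows that the turns have total length at most $2L/\zeta^2$.

A turn $Q$ can make only its $r$ nearest ancestors unsteady. Their total length is less than $2|Q|/\zeta$, which gives the claim.

(3) Consider the level-$J$ intervals that lie in more than $g$ unsteady intervals. By part 2, their total length is at most $4L/(g\zeta^3)\le\lambda L$.

If no interval is regular, every other level-$J$ interval lies in a non-dense interval. The maximal non-dense intervals are disjoint, so provisional edges occupy at most $\lambda L$ of their union. ∎

### B.3 The Error Bound

Cut an optimal route for the current call into $M$ segments of at most $\lceil L/M\rceil$ concepts each. Let their endpoints be $\varnothing=s^0,s^1,\dots,s^M=U$. Put $a^0=\varnothing$ and $a^j=\overline{s^j}$ for $j\ge1$.

These ideals are nested and end at $U$. By (1),
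$$|a^j\setminus a^{j-1}|\le\lceil L/M\rceil+\lambda B\le B.$$
Consecutive distinct ideals therefore form hops. In particular, the coarse graph always contains a path from $\varnothing$ to $U$.

Replay segment $j$ from $a^{j-1}$, and then teach the at most $\lambda B$ concepts still missing from $a^j$. Summing over $j$ gives
$$\sum_j\operatorname{OPT}(a^{j-1},a^j)\le\operatorname{OPT}(\varnothing,U)+2\lambda L.\tag{4}$$

We claim that in every round, each hop $(a,b)$ has an edge from $a$ to $b$ of length at most
$$\operatorname{OPT}(a,b)+\beta|b\setminus a|+\lambda B.\tag{5}$$
For a closed hop, the route $\mathrm{PLAN}(a,b)$ gives such an edge.

For an open hop, let $q_i$ be the cost paid on $V_i$ by an optimal route from $a$ to $b$. Replaying that route from $a_I$ shows that $\operatorname{OPT}(a_I,b)\le\sum_{i\in I}q_i$. By the hypothesis on recursive calls, the vector
$$\kappa_i=q_i+\beta\,|(b\setminus a)\cap V_i|$$
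satisfies (2). The minimizing price has no larger sum, so the provisional edge satisfies (5).

By (4) and (5), the final shortest path has length at most $\operatorname{OPT}(\varnothing,U)+(\beta+4\lambda)L$. By Lemma 3(3), replacing its provisional edges adds at most $2\lambda L$. ∎

## C Proof of Proposition 3: Few Hops Are Closed

### C.1 The Exchange Lemma

**Lemma 4 (Exchange).** *Let $x$ and $\tilde x$ be the shortest paths of two rounds of one call, with $x$ the later. Let $Q$ be a dyadic interval of level at most $J$ and length $W$. Suppose $Q$ is dense for $x$, and steady for both paths with the same rounded slope $(\xi,\eta)$. Then no $t_0\in Q$ satisfies*
$$\nu W/2<\|\tilde X(t_0)-X(t_0)\|_\infty\le\nu W.$$

*Proof.* Suppose such a $t_0$ exists. We construct a path shorter than $x$ in the graph of $x$'s round. Every route stored in the earlier round is available in that graph.

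Write $Q=[\alpha,\alpha+W]$ and $\delta=\nu W/(8w)$. Recall that $B\le\zeta W$.

*Step 1: each path leads in some chain.* The entries of $\tilde X(t_0)-X(t_0)$ sum to zero. Hence one entry is at least $\nu W/(2w)$ and another is at most $-\nu W/(2w)$. By (3), each entry of $\tilde X-X$ changes by at most $8\zeta W$ over $Q$.

Since $9\zeta<3\nu/(8w)$, there are chains $i^+$ and $i^-$ such that, for all $t\in Q$,
$$\tilde X_{i^+}(t)-X_{i^+}(t)>\delta+B,\qquad X_{i^-}(t)-\tilde X_{i^-}(t)>\delta+B.\tag{6}$$

*Step 2: reaching the union of the paths.* Let $E$ and $\tilde E$ be the subpaths of $x$ and $\tilde x$ formed by the edges whose time intervals lie in $Q$. Each covers $Q$ except for at most $B$ at either end. Let $y^0$ and $\tilde y^0$ be their first nodes. Then
$$|\tilde y^0\setminus y^0|\le B+\|\tilde X(\alpha)-X(\alpha)\|_1\le\zeta W+w(\nu+8\zeta)W\le2w\nu W.$$

The new path follows $x$ to $y^0$. It then replays the edges of $\tilde x$ that precede $\tilde y^0$, using fallback routes for the provisional ones. Here and below, steps that add no concept are omitted. This reaches $y^0\cup\tilde y^0$ by real edges of total length at most $2w\nu W$.

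*Step 3: interleaving.* Choose a delay $\theta\in(0,\delta)$, to be fixed in Step 4. Stamp each edge of $E$ with its end time, and each edge of $\tilde E$ with its end time plus $\theta$. For all but finitely many $\theta$, the stamps are distinct.

Process the edges in stamp order. The current node $z$ is the union of the nodes reached so far on the two paths. An edge $e$ from $y$ to $y\cup b$ moves $z$ to $z\cup b$. Let $I(e)$ be the set of chains on which this move adds a concept.

We claim that $I(e)\ne[k]$. Suppose $e\in E$ ends at time $t$. The next unprocessed edge of $\tilde x$, if there is one, either has a later stamp or ends beyond $Q$. In both cases it ends after $t-\delta$. So the current node of $\tilde x$ has time at least $t-\delta-B$. Its coordinate $i^+$ is at least $\tilde X_{i^+}(t)-\delta-B$, which exceeds $X_{i^+}(t)$ by (6). Thus $i^+\notin I(e)$.

If $e\in\tilde E$ ends at time $t$, the current node of $x$ has time at least $t-B$. The same reasoning gives $i^-\notin I(e)$. This proves the claim.

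Let $\kappa_i(e)$ denote the charges of $e$. The move from $z$ to $z\cup b$ can be made by a *real* edge of length at most
$$\sum_{i\in I(e)}\kappa_i(e).\tag{7}$$
If $e$ is real, replay its route from $z$ and apply Lemma 1. If $e$ is provisional with hop $(a,b)$, then $z$ contains $a$ and $b\setminus V_{I(e)}$. It therefore contains $a_{I(e)}$. Replay $\pi_{a,b,I(e)}$ and apply (2).

*Step 4: choosing the delay.* Fix a chain $i$, and list the edges with $i\in I(e)$ in stamp order. A *run* is a maximal consecutive block of this list that comes from one of the two paths. We choose $\theta$ so that there are few runs.

The concepts of $V_i$ added in Step 3 form a consecutive part of the chain, independent of $\theta$. For such a concept $v$, let $\tau(v)$ be the end time of the edge of $E$ that adds $v$ on $x$. Put $\tau(v)=\alpha+2W$ if there is no such edge. Define $\tilde\tau(v)$ in the same way from $\tilde E$. Both functions are nondecreasing along the chain and take values in $[\alpha,\alpha+2W]$.

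In Step 3, $v$ is added by an edge of $E$ exactly when $\tau(v)-\tilde\tau(v)<\theta$. Two consecutive concepts $v,v'$ are thus added by different paths only if $\theta$ lies between their values of $\tau-\tilde\tau$. For uniformly random $\theta$, this has probability at most
$$\frac{\tau(v')-\tau(v)+\tilde\tau(v')-\tilde\tau(v)}{\delta}.$$
These bounds telescope to at most $4W/\delta=32w/\nu$.

The expected number of runs, summed over all chains, is therefore at most $w(1+32w/\nu)\le33w^2/\nu$. Fix a $\theta$ with distinct stamps that attains this bound.

*Step 5: comparing lengths.* Consider a run on chain $i$ whose first and last stamps differ by $d$. Its first edge has charge at most $B\le\zeta W$, by Lemma 2. By (3), its other edges have total charge at most $\eta_id+4\zeta W$ on chain $i$.

The runs on one chain span disjoint subintervals of $[\alpha,\alpha+W+\delta]$. Summing (7), Step 3 therefore has length at most
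$$\|\eta\|_1(W+\delta)+5\zeta W\cdot\frac{33w^2}{\nu}\ \le\ \|\eta\|_1W+\delta+1.65\,w\nu W.$$

After Step 3, the current node contains the last node of $E$. We finish with the remaining edges of $x$. Real edges can be replayed at no greater length. Provisional edges remain available from larger nodes at the same length.

It remains to bound the length of the replaced subpath $E$ from below. By (3), its total charge is at least $\|\eta\|_1W-4w\zeta W-2B$. Since $Q$ is dense, its provisional edges have total size at least $\lambda W-2B$. Each pays a toll of at least $\lambda$ times its size. Hence $E$ has length at least
$$\|\eta\|_1W+\lambda^2W-8w\zeta W.$$

The length of the new path minus the length of $x$ is thus at most
$$\bigl(2w\nu+\nu+1.65\,w\nu+8w\zeta-\lambda^2\bigr)W\le(5w\nu-\lambda^2)W=-\lambda^2W/2.$$
This contradicts the minimality of $x$. ∎

### C.2 Counting the Rounds

Give each round that closes a hop a *signature* with three parts:

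- the chosen regular interval $Q_J$, whose ancestors we denote by $Q_0,\dots,Q_{J-1}$;
- the set of levels $j$ at which $Q_j$ is unsteady;
- the rounded slope of every steady $Q_j$.

If $Q_j$ is steady, its children inherit its reference slope. So the steady levels form at most $g+1$ blocks, and the rounded slope is constant on each block. The number of signatures is at most
$$M\,(J+2)^g\,(1/\zeta+1)^{2w(g+1)}.\tag{8}$$

Fix a signature, and let $t_0$ be the left endpoint of $Q_J$. Associate with each of its rounds the point $X(t_0)\in[0,L]^k$. Partition the rounds into at most $\lceil1/\nu\rceil^w$ classes whose points have $\ell_\infty$-diameter at most $\nu W_0$.

Now process the levels $j=0,\dots,J$. On entering level $j$, each class has diameter at most $\nu W_j$.

- If level $j$ is steady, Lemma 4 applies to every pair of rounds in a class. The diameter is therefore already at most $\nu W_j/2$.
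- If level $j$ is unsteady, halve the bounding cube of each class in every coordinate. This splits the class into at most $2^w$ classes of diameter at most $\nu W_j/2$.

The second case occurs at most $g$ times. We end with at most
$$\lceil1/\nu\rceil^w\,2^{wg}\tag{9}$$
classes, each of diameter at most $\nu W_J$.

Finally, fix one class and one of its points $z$. Suppose a round in the class closes $(a,b)$ through an edge leaving $y$. That edge overlaps $Q_J$, so $y$ is within $W_J+B$ of the round's point in every coordinate. By Lemma 2, both $a$ and $b$ are within $B$ of $y$. They are therefore within $2W_J<4B/\zeta$ of $z$.

A nonempty grid ideal $s$ is determined by the numbers $\lfloor s_i/h\rfloor$, and $h\ge\lambda B/w$. The number of hops that this class can close is at most
$$\Bigl(1+\bigl(8w/(\lambda\zeta)+2\bigr)^w\Bigr)^2.\tag{10}$$

No hop is closed twice, so the product of (8), (9) and (10) bounds the number of closings. Since $J\le\log_2M$ and $g,1/\nu,1/\zeta$ are polynomial in $w$ and $1/\lambda$, this product is at most $M(\log_2M)^{\mathrm{poly}(w,1/\lambda)}$. ∎

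## D Proofs of Theorem 1 and Corollary 1

### D.1 Proof of Theorem 1

If $\Delta_\Sigma=0$, every order is optimal. Otherwise apply Proposition 1, whose proof allows arbitrary real monotone costs. For an integer $D\ge1$ chosen below, run PLAN with
$$\lambda=\frac{\varepsilon}{12D},\qquad M=\bigl\lceil2N^{1/D}/\zeta\bigr\rceil.$$

*Error.* A call of size $L$ makes calls of size at most $2L/M\le L/N^{1/D}$. The recursion therefore has depth at most $D$, and its leaves are solved exactly. By Proposition 2, the total error is at most $6\lambda DN=\varepsilon N/2$. Proposition 1 gives the required bound.

*Work in one call.* Precompute the vector of the smallest ideal containing each concept, in $\mathrm{poly}(w)N$ time. Each grid ideal and each $a_I$ can then be found in $\mathrm{poly}(w)L$ time.

There are at most $M^{4w}$ hops, and hence at most $M^{4w}+1$ rounds. Every node is a union of at most $w$ grid ideals, one for each coordinate, so there are at most $M^{2w^2}$ nodes. Each program (2) can be solved in $2^{O(w^2)}$ operations by enumerating bases. Each replay takes $\mathrm{poly}(w)L$ operations.

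Excluding recursion, a call of size $L\ge1$ thus takes $L\,M^{O(w^2)}$ time. The base cases satisfy the same bound, and empty calls are charged to their parents.

*Total size of all calls.* The pricing calls made by a call of size $L$ have total size at most $2^wM^{4w}L\le M^{5w}L$. By Proposition 3, its closing calls have total size at most $MA\cdot B=2AL$.

A pricing call reduces the number of nonempty chains, so a branch of the recursion contains at most $w$ pricing calls. Summing over depths and over sequences of call types, all calls together have size at most
$$(D+1)\,2^D\,(2A)^D\,M^{5w^2}N.$$

Write $A^D=(\log_2M)^P$, where $P=\mathrm{poly}(w,D,1/\varepsilon)$. The inequality $\log_2M\le PM^{1/P}$ gives $A^D\le P^PM$. The running time is therefore at most
$$2^{\mathrm{poly}(w,D,1/\varepsilon)}\,M^{c_0w^2}N$$
for an absolute constant $c_0$ that does not depend on $D$.

Take $D=\lceil c_0w^2/\gamma\rceil$. Then $M^{c_0w^2}\le(3/\zeta)^{c_0w^2}N^\gamma$, and $N\le2m$ completes the proof. ∎

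### D.2 Proof of Corollary 1

*Gain.* Some chain $v_1\prec\dots\prec v_n$ of the partition carries at least $\Delta_\Sigma/w$ of the total range. The ideals $S_j=V\setminus(\{v_j\}\cup\operatorname{desc}(v_j))$ satisfy $S_j\cup\{v_j\}\subseteq S_{j+1}$. Hence a single order teaches every $v_j$ at $S_j$, where it costs $c_{v_j}^{\min}$.

All other concepts contribute nonnegative gain, so $\max_\sigma\Gamma(\sigma)\ge\Delta_\Sigma/w$. Apply Theorem 1 with accuracy $\varepsilon/w$.

*Value of sequencing.* Reverse the prerequisite order, and define
$$c^{\mathrm{rev}}(v,t)=-c\bigl(v,V\setminus(t\cup\{v\})\bigr).$$
These costs are monotone and have the same ranges. The reverse of an order $\sigma$ costs $-C(\sigma)$. Applying Theorem 1 to both instances with accuracy $\varepsilon/2$ approximates both the minimum and the maximum of $C$.

*Total cost.* The hypothesis gives $\Delta_\Sigma\le\rho\sum_vc_v^{\min}\le\rho C^*$. Apply Theorem 1 with accuracy $\varepsilon/\rho$. ∎

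## E Proof of Theorem 2: Oracle Lower Bounds

All costs below lie in $[1,2]$, so they are realized by $T_v=1$ and $p=1/c\ge1/2$.

Each construction has a default oracle and a random hidden object, which changes the answers on certain *special* pairs $(v,s)$. Any fixed pair is special with probability at most $\mu$, and every acceptable order uses a special pair.

Suppose an algorithm makes at most $q$ calls, and let it also query the $m$ pairs along its output. Fix its random bits. Until it meets a special pair, it makes the same queries as under the default oracle. Its success probability is therefore at most $(q+m)\mu$. Hence
$$q\ge\frac1{2\mu}-m.$$

**Part 1.** Take $w-1$ disjoint chains of length $n$ and an isolated concept $o$. Among the ideals not containing $o$, choose a cardinality $d$ attained by at least $(n+1)^{w-1}/m$ of them. Hide one such ideal $a$ uniformly at random.

A chain concept costs $1+1/m$ before $o$ is mastered and $1$ afterwards. The concept $o$ costs $1$ if $|s|>d$ or $s=a$, and $2$ otherwise. These costs are monotone. The only special pair is $(o,a)$.

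An order that uses this pair costs $m+d/m$. Every other order costs at least $1/m$ more. Since $\Delta_\Sigma<2$, an acceptable order must use the pair when $\varepsilon\le1/(2m)$. Here $\mu\le m/(n+1)^{w-1}$.

**Part 2.** Take $w$ disjoint chains of length $2n$. Hide a uniform vector $a\in\{0\}\times\{0,\dots,n-1\}^{w-1}$. Its *staircase* starts at $a$ and performs $n$ rounds, each advancing chains $1,\dots,w$ once in that order. Staircase steps are special and cost $1$. All other steps cost $2$.

A staircase step on chain $i$ determines $a$: the first coordinate of its state, together with $i$, identifies the round. So $\mu=n^{-(w-1)}$.

We have $\Delta_\Sigma=wn$ and $C^*=2m-wn$. An order with no special step therefore has error exactly $\Delta_\Sigma$.

**Part 3.** Take $w$ isolated concepts, with $w$ large enough that $d=\lfloor(1-\varepsilon)w/3\rfloor\ge1$. Hide a uniform set $Z$ of size $d$. Let $c(v,s)=1$ if $|s|\ge w-d$ or $Z\subseteq s$, and let $c(v,s)=2$ otherwise. These costs are monotone.

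A pair is special when $|s|<w-d$ and $Z\subseteq s$. Thus $\mu\le(1-d/w)^d\le e^{-d^2/w}$.

We have $\Delta_\Sigma=w$ and $C^*\le w+d$. An order with no special pair costs $2w-d$, so its error is at least $w-2d>\varepsilon w$. ∎

## F Proof of Theorem 3: Hardness at Distance One

### F.1 Construction

Dominating Set asks whether a graph on $[n]$ has a dominating set of size at most $q$, where $1\le q\le n$. It is NP-complete, and W[2]-complete when parameterized by $q$ [14]. Let $d_{aj}=1$ if $a=j$ or $a$ is adjacent to $j$, and let $d_{aj}=0$ otherwise. Put $d_{0j}=0$.

Create the following disjoint chains:

- for each $i\in[q]$, the chains $x_{i,1}\prec\dots\prec x_{i,n}$ and $y_{i,1}\prec\dots\prec y_{i,n}$, together called *block $i$*;
- a checking chain $z_1\prec\dots\prec z_q\prec e_1\prec\dots\prec e_n\prec t$;
- an isolated concept $o$.

The width is $2q+2$. Put $P=qn+1$. The concept $t$ always costs $1$. Every other concept costs $1$ if its received transfer meets its threshold, and $1+\text{penalty}/P$ otherwise.

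| Concept | Sources and weights | Threshold | Penalty |
|---|---|---|---|
| $x_{i,a}$, $y_{i,a}$ | $o$, weight $1$ | $1$ | $1$ |
| $z_i$ | each concept of block $i$, weight $1$ | $n$ | $P$ |
| $e_j$ | each $y_{i,a}$, weight $1$; each $x_{i,a}$, weight $1+d_{aj}-d_{a-1,j}$ | $qn+1$ | $P$ |
| $o$ | $t$, weight $1$ | $1$ | $P$ |

Taking $T_v=1$ and $p=1/c$ gives a pairwise-transfer oracle with the stated weights, probabilities and links.

No transfer edge contradicts a prerequisite. The joint graph has a cycle through $o,x_{1,1},z_1,t$. After deleting the edge $t\to o$, all edges point forward if we list $o$, then the blocks, then the checking chain. The distance to residual acyclicity is exactly one.

### F.2 Correctness

Suppose the mastered part of each block $i$ consists of the first $a_i$ of its $x$-concepts and the first $n-a_i$ of its $y$-concepts. By telescoping, $e_j$ then receives transfer
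$$qn+\sum_{i=1}^q d_{a_ij}.\tag{11}$$
We show that some order has total penalty at most $qn$ if and only if there is a dominating set of size at most $q$.

Suppose $\{a_1,\dots,a_q\}$ is dominating, with repetitions allowed. Teach the corresponding prefixes, then the checking chain, then $o$, then everything else. The prefixes incur penalty $qn$. By (11), all later thresholds are met.

Conversely, suppose an order has total penalty at most $qn$. Then $o$, every $z_i$ and every $e_j$ meet their thresholds. In particular, the whole checking chain precedes $o$.

At least $n$ concepts of block $i$ precede $z_i$, and every block concept that precedes $o$ incurs penalty one. So exactly $n$ concepts of each block precede $o$. These are precisely the block concepts mastered when any $e_j$ is taught.

They form prefixes of lengths $a_i$ and $n-a_i$, for some $a_i\in\{0,\dots,n\}$. By (11), every $j$ has $d_{a_ij}=1$ for some $i$. The nonzero $a_i$ therefore form a dominating set.

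The reduction takes polynomial time and produces width $2q+2$, which proves both hardness claims. ∎
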